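\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\LP}{\Delta^{\mathfrak s}}
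\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Deep operator networks of optimal size for stochastic heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine how large a ReLU branch--trunk network must be to approximate the solution operator of a semilinear stochastic heat equation on $\T^d$, $d\ge2$, in the uniform space--time norm. The nonlinearity is any Lipschitz function, the initial data are Lipschitz, and the forcing is a random distribution of parabolic regularity $\alpha-2$, with $0<\alpha<2$. Du, Feng and Wang obtained accuracy $\eps$ with a size bound that is exponential in a power of $1/\eps$. We prove that $O(\eps^{-d}+\eps^{-(d+2)/\alpha})$ nonzero parameters suffice, and that this order is optimal over Gaussian forcings of the given regularity. Fourier coefficients can serve as the measurements at the cost of one logarithm. The upper bound requires only finite moments of the forcing. For Gaussian forcing we also find the exact orders of the numbers of measurements and of trunk functions.
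\end{abstract}
\maketitle

\section{Introduction}

A neural operator can replace a numerical solver only if its size remains moderate as the accuracy increases. Lipschitz continuity of the target operator does not guarantee this: there are Lipschitz operators that require exponentially large networks \cite{LS}. For a given equation, one therefore wants to know the true order of the required size. We answer this question for heat equations driven by rough additive noise.

The equation is
\begin{equation}\label{eq:she}
 \partial_tu-\Delta u=F(u)+\eta\quad\text{on }D_T=[0,T]\times\T^d,
 \qquad u(0)=u_0,
\end{equation}
with $d\ge2$ and $F:\R\to\R$ globally Lipschitz. The initial datum ranges over a ball $\cG_0$ of Lipschitz functions, and $\eta$ is a random distribution of parabolic H\"older--Besov regularity $\beta_0\in(-2,0)$. Put
\begin{equation}\label{eq:exponents}
 \alpha:=\beta_0+2,\qquad s:=\frac{d+2}{\alpha},\qquad p:=\max\{d,s\},
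 \qquad L_\eps:=\log(e/\eps).
\end{equation}
The solution $\cS(u_0,\eta)$ is to be approximated by a branch--trunk network, or DeepONet \cite{Lu},
\begin{equation}\label{eq:net}
 \Gamma(u_0,\eta)(t,x)=\sum_{\ell=1}^{N_1}a_\ell\big(\vec u_0,\mu(\eta)\big)\,q_\ell(t,x).
\end{equation}
Here $\vec u_0$ lists $N_0$ point values, $\mu$ lists $N_\eta$ continuous linear functionals, and $a_\ell,q_\ell$ are computed by ReLU networks with $W$ nonzero parameters in total.

For Gaussian $\eta$, Du, Feng and Wang \cite[Theorem~4.3]{DFW} constructed networks with
\begin{equation}\label{eq:criterion}
 \sup_{u_0\in\cG_0}\E\|\cS(u_0,\eta)-\Gamma(u_0,\eta)\|_\infty\le\eps,
\end{equation}
and they extended this to higher moments. Their counts are
\[
 N_0\lesssim\eps^{-d},\qquad
 N_\eta\lesssim\big(\sqrt{L_\eps}/\eps\big)^{(d+2)/\delta},\qquad
 N_1\lesssim\big(\sqrt{L_\eps}/\eps\big)^{(d+2)/\gamma}
\]
for any positive $\delta<\alpha$ and $\gamma<\min\{1,\alpha\}$. Their branch network interpolates on a grid in dimension $N_0+N_\eta$, so their bound for $W$ is exponential in $N_0+N_\eta$.

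Our main result, Theorem~\ref{thm:main}, gives for each $q<\infty$ a network with
\[
 \Big(\E\sup_{u_0\in\cG_0}\|\cS(u_0,\eta)-\Gamma(u_0,\eta)\|_\infty^q\Big)^{1/q}\le\eps,
 \qquad N_0\lesssim\eps^{-d},\quad N_\eta\lesssim\eps^{-s},\quad N_1+W\lesssim\eps^{-p}.
\]
The size is thus linear in the number of measurements. The supremum is now inside the expectation, and $\eta$ need not be Gaussian. Theorem~\ref{thm:optimal} shows that the size bound is optimal for every $F$. In the worst case over normalized Gaussian laws, the least values compatible with \eqref{eq:criterion} are
\begin{equation}\label{eq:orders}
 N_0^*\asymp\eps^{-d},\qquad N_\eta^*\asymp\eps^{-s},\qquad
 N_1^*\asymp\eps^{-d}+\big(\eps\sqrt{L_\eps}\big)^{-s},\qquad W^*\asymp\eps^{-p}.
\end{equation}

The main obstacle is the nonlinearity. A grid that resolves the solution has about $\eps^{-s}$ nodes, and a piecewise linear approximation of $F$ has about $\eps^{-1}$ pieces. Direct emulation of a numerical scheme multiplies these two numbers. We evaluate $F$ at all points together, by sorting the arguments along with a table of $F$. Up to logarithms, the two costs are then added. To remove the logarithms, we average $F(u)$ over coarser cells. The contribution of the affine part of $u$ is read from a second table, and the remainder is sampled at a number of points that is smaller than $\eps^{-s}$ by a power of $\eps$.

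A second obstacle is the initial layer. On a uniform parabolic grid, the heat flow of a Lipschitz function needs $\eps^{-(d+2)}$ nodes. Graded grids and a hierarchy of local moments reduce the whole cost of this term to $O(\eps^{-d})$.

The bound $W\lesssim\eps^{-p}$ uses connections between nonadjacent layers, and its measurements are fixed linear combinations of Fourier coefficients. With the Fourier coefficients themselves we lose at most a factor $L_\eps$. With Fourier coefficients and strictly layered networks, which is the model of \cite{DFW}, we obtain $W\lesssim\eps^{-p}L_\eps^4$. The exponent $p$ is optimal in all these models, but we do not know whether the logarithms are needed. We also do not claim that a single network attains both $N_1^*$ and $W^*$.

\subsection{Related literature}

Emulating a numerical method is an established route to polynomial size bounds for deterministic equations; see \cite{LMK} for DeepONets and \cite{CSW} for Fourier neural operators. Furuya, Taniguchi and Okuda \cite{FTO} realized Picard iteration for nonlinear parabolic equations as a neural operator, and we adopt this idea. Polynomial bounds for reaction--diffusion systems, with error measured in $L^2$, are proved in \cite{FOW}. The closest complexity result known to us is that of Schaeffer \cite{Sch}, for deterministic semilinear equations. Without weight sharing, his size exponent is the sum of a spatial exponent, a temporal exponent, and an exponent for the nonlinearity. His lower bounds concern the trainable parameters needed to cover a class of equations. In our bound the nonlinearity adds nothing to the exponent, the forcing is a distribution, and the lower bound holds for each fixed $F$.

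Several of our tools come from other fields. Uhlig \cite{Uhl} and Paul \cite{Paul} showed for Boolean circuits that several evaluations of a function can cost little more than one. Lemma~\ref{lem:batch} is a continuous counterpart, built from Batcher's sorting network \cite{Bat} and McShane's extension formula \cite{McS}. Medians of shifted copies are used to correct rounding networks in \cite{LSYZ,Sie}. Our use of local moments follows the fast Gauss transform \cite{GS}, and sampling only an interpolation remainder goes back to Bakhvalov \cite{Bak}. The logarithm that separates $N_1^*$ from $N_\eta^*$ has the same origin as the gap between the average Kolmogorov and linear widths of Wiener measure \cite{Mai,MW}.

Section~\ref{sec:pre} collects the analytic estimates. Section~\ref{sec:arch} defines the networks and measurements and proves the simultaneous evaluation lemma. Section~\ref{sec:approx} contains the approximation theorem, and Section~\ref{sec:opt} proves its optimality.

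\section{Preliminaries}\label{sec:pre}

\subsection{Function spaces and parabolic cells}

Let $\T^d=(\R/2\pi\Z)^d$ and $\Lambda_T=(\R/T\Z)\times\T^d$. We use the spaces of \cite{DFW}. Take a smooth nonincreasing $\varsigma$ with $\varsigma=1$ on $[0,1]$ and $\varsigma=0$ on $[4/3,\infty)$. For $J\ge-1$, let $\Pi_J$ multiply $e^{2\pi int/T+ik\cdot x}$ by
\[
 m_J(n,k):=\varsigma\big(2^{-J-1}(n^2+|k|^4)^{1/4}\big).
\]
Set $\LP_{-1}=\Pi_{-1}$ and $\LP_j=\Pi_j-\Pi_{j-1}$ for $j\ge0$. The space $\cC^\beta$ consists of the distributions on $\Lambda_T$ with
\[
 \|f\|_{\cC^\beta}:=\sup_{j\ge-1}2^{j\beta}\|\LP_jf\|_\infty<\infty,
\]
and $X_0$ is the closure of $C^\infty(\Lambda_T)$ in $\cC^{\beta_0}$.

We use three standard multiplier bounds, which follow from parabolic scaling and Poisson summation (compare \cite[Chapter~2]{BCD}). The operators $\LP_j$ are uniformly bounded on $L^\infty$. If $f$ has spectrum in the support of $m_j$, then Bernstein's inequality $\|\partial_t^i\nabla^lf\|_\infty\lesssim2^{j(2i+l)}\|f\|_\infty$ holds. Finally, on $\Lambda_T$,
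\begin{equation}\label{eq:resolvent}
 \|(\partial_t-\Delta)^{-1}\LP_jf\|_\infty\lesssim4^{-j}\|\LP_jf\|_\infty,\qquad j\ge0.
\end{equation}

For $j\ge0$, let $\cQ_j$ be the division of $D_T$ into the $2^{j(d+2)}$ cells
\[
 Q=(t_Q,x_Q)+[0,T4^{-j}]\times[0,2\pi2^{-j}]^d,
\]
and let $\cY_j\subset D_T$ be the set of their $(4^j+1)2^{jd}$ vertices. We write $\langle f\rangle_Q$ for the mean of $f$ on $Q$, $\osc_Qf$ for its oscillation, and
\[
 E_Q(f):=\inf\big\{\|f-\ell\|_{L^\infty(Q)}:\ \ell\text{ is an affine function of $x$ alone}\big\}.
\]

\subsection{Assumptions on the data}

The function $F$ has Lipschitz constant $L_F$. For fixed $M,L_0>0$, the class $\cG_0$ consists of the $L_0$-Lipschitz functions on $\T^d$ bounded by $M$.

\begin{assumption}[Forcing]\label{ass:noise}
The forcing $\eta$ is a Borel random variable in $X_0$ with $\E\|\eta\|_{X_0}^r<\infty$ for all $r<\infty$.
\end{assumption}

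By Fernique's theorem, this covers all the Gaussian forcings of \cite{DFW}. Unless we say otherwise, constants $C,c>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,T,\alpha,\varsigma,M,L_0,L_F$ and $|F(0)|$.

\subsection{Estimates for the heat convolution}

Let $S(t)=e^{t\Delta}$, and let $G_t$ be the heat kernel on $\R^d$. For bounded $f$ put $Kf(t)=\int_0^tS(t-r)f(r)\,dr$. For a distribution $\zeta$ put $K\zeta=\sum_jK\LP_j\zeta$. The next proof shows that this series converges uniformly on $D_T$. Its sum is therefore the unique continuous solution of $(\partial_t-\Delta)z=\zeta$, $z(0)=0$, so the two definitions agree with each other and with \cite{DFW}.

\begin{lemma}[Local Schauder estimates]\label{lem:schauder}
Let $0<\gamma<2$ and $\|\zeta\|_{\cC^{\gamma-2}}\le1$. For $j\ge0$ and $Q\in\cQ_j$, with constants depending also on $\gamma$,
\[
 \|K\zeta\|_\infty\lesssim1,\qquad
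 \|K(\zeta-\Pi_j\zeta)\|_\infty+E_Q(K\zeta)\lesssim2^{-j\gamma},\qquad
 \osc_QK\zeta\lesssim2^{-j\gamma/2}.
\]
\end{lemma}

\begin{proof}
Let $f_i=K\LP_i\zeta$. For $i\ge0$ we have $f_i(t)=v_i(t)-S(t)v_i(0)$, where $v_i=(\partial_t-\Delta)^{-1}\LP_i\zeta$ on $\Lambda_T$. By \eqref{eq:resolvent} and Bernstein's inequality,
\[
 \|f_i\|_\infty+2^{-i}\|\nabla f_i\|_\infty
 +4^{-i}\big(\|\nabla^2f_i\|_\infty+\|\partial_tf_i\|_\infty\big)\lesssim2^{-i\gamma}.
\]
This also holds for $i=-1$, since $\LP_{-1}$ has finite rank. Taylor's formula gives
\[
 E_Q(f_i)\lesssim2^{-i\gamma}\min\{1,4^{i-j}\},\qquad
 \osc_Qf_i\lesssim2^{-i\gamma}\min\{1,2^{i-j}\}\le2^{-(i+j)\gamma/2}.
\]
All the assertions follow by summation over $i$.
\end{proof}

\begin{lemma}[Cancellation]\label{lem:cancel}
If $f$ is bounded and $\langle f\rangle_Q=0$ for all $Q\in\cQ_j$, then $\|Kf\|_\infty\lesssim2^{-j}\|f\|_\infty$.
\end{lemma}

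\begin{proof}
Extend $f$ and the cells periodically to $[0,T]\times\R^d$, and put $G(t,x)=G_t(x)\one_{\{0<t\le T\}}$. For $y\in D_T$,
\[
 Kf(y)=\sum_Q\frac1{|Q|}\int_Q\int_Q\big(G(y-y')-G(y-y'')\big)f(y')\,dy'\,dy''.
\]
Hence $|Kf(y)|\le2^{d+1}\|f\|_\infty\sup\|G(\cdot+(\tau,\xi))-G\|_{L^1(\R^{1+d})}$, with the supremum over $|\tau|\le T4^{-j}$ and $|\xi|_\infty\le2\pi2^{-j}$. We have $\|\nabla G_t\|_1\lesssim t^{-1/2}$ and, for $\tau>0$,
\[
 \|G_{t+\tau}-G_t\|_1\lesssim\min\{1,\tau/t\}\le(\tau/t)^{1/2}.
\]
Integrating in $t$ and adding $2|\tau|$ for the two ends of the time interval bounds the supremum by $C2^{-j}$.
\end{proof}

\subsection{Local bounds for the semilinear solution}

For $u_0\in\cG_0$ and $\zeta\in X_0$, the mild solution $u=\cS(u_0,\zeta)\in C(D_T)$ is defined by
\begin{equation}\label{eq:split}
 u=U+z+w,\qquad U(t):=S(t)u_0,\quad z:=K\zeta,\quad w:=KF(u).
\end{equation}
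We keep this notation throughout, together with
\[
 Z:=1+\|\zeta\|_{X_0},\qquad \bar\alpha:=1+\alpha/2\in(\alpha,2).
\]
The solution exists, is unique, depends continuously on the data, and satisfies $\|u\|_\infty\lesssim Z$ \cite[Theorem~2.5]{DFW}. Moving one derivative onto $v$ in $G_t*v$ gives the usual bounds
\begin{equation}\label{eq:smoothing}
 \|\partial_t^i\nabla^lS(t)v\|_\infty\le C_{i,l}\operatorname{Lip}(v)\,t^{(1-2i-l)/2},\qquad 2i+l\ge1.
\end{equation}

\begin{lemma}\label{lem:local}
For $Q\in\cQ_j$ and $(t,x)\in Q$ with $t>0$,
\[
 E_Q(U)\lesssim4^{-j}t^{-1/2},\quad E_Q(z)\lesssim2^{-j\alpha}Z,\quad
 E_Q(w)\lesssim2^{-j\bar\alpha}Z,\quad \osc_Qu\lesssim2^{-j\alpha/2}Z.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:smoothing}, $\osc_QU\lesssim2^{-j}$. This gives the first bound when $t_Q=0$. If $t_Q>0$, then $t\le2t_Q$, and Taylor's formula gives $E_Q(U)\lesssim4^{-j}t_Q^{-1/2}$. For the other bounds, apply Lemma~\ref{lem:schauder} to $\zeta$ with $\gamma=\alpha$ and to $F(u)$ with $\gamma=\bar\alpha$. Here $F(u)$ is viewed as a bounded function on $\Lambda_T$, so that $\|F(u)\|_{\cC^{\bar\alpha-2}}\lesssim\|F(u)\|_\infty\lesssim Z$.
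\end{proof}

\section{Measurements and network architecture}\label{sec:arch}

\subsection{Branch--trunk networks}

Write $\sigma(r)=\max\{r,0\}$.

\begin{definition}\label{def:net}
A ReLU network is a finite directed acyclic graph in which every non-input unit computes an affine function of its predecessors, followed by $\sigma$ or by the identity. Some non-input units are designated as outputs. The size is the number of nonzero weights and biases, counted without sharing. The depth is the length of a longest path.

A branch--trunk network is an operator \eqref{eq:net} in which $\mu:X_0\to\R^{N_\eta}$ is continuous and linear, $(a_\ell)_{\ell\le N_1}$ is one ReLU network, and each $q_\ell\in C(D_T)$ is given on $[0,T]\times[0,2\pi]^d$ by a ReLU network. Its size $W$ is the sum of the sizes of all these networks.
\end{definition}

The formula $r=\sigma(r)-\sigma(-r)$ removes hidden identity units at the cost of a constant factor, which gives the model of \cite{Yar17}. It also carries a value from one layer to the next. A network of size $W$ and depth $D$ therefore has a strictly layered realization, as required in \cite{DFW}, of size $O(WD)$.

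The absolute value, the maximum and minimum of two numbers, and the projection $P_{[a,b]}(r)=a+\sigma(r-a)-\sigma(r-b)$ are networks of bounded size. For a box $B$, we write $P_B$ for the coordinatewise projection.

\subsection{Simplicial trunk functions}

The nodal basis function at the origin for the Kuhn triangulation of $\R^{1+d}$ is
\[
 \varphi(\xi)=\sigma\big(1-\max\{0,\xi_0,\dots,\xi_d\}+\min\{0,\xi_0,\dots,\xi_d\}\big);
\]
compare \cite{Yar18}. Rescale $\varphi$ to any uniform rectangular grid on $D_T$ and periodize in space. On $[0,2\pi]^d$ the periodization involves at most $3^d$ translates. Each resulting hat function is thus a ReLU network of bounded size.

On a grid cell, only the hat functions of its vertices can be nonzero. They are nonnegative, sum to one, and reproduce affine functions. Hence the interpolation operator $I_j$ of the grid $\cY_j$ satisfies
\begin{equation}\label{eq:interp}
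 \|I_jf\|_{L^\infty(Q)}\le\|f\|_{L^\infty(Q)},\qquad
 \|f-I_jf\|_{L^\infty(Q)}\le2E_Q(f),\qquad Q\in\cQ_j.
\end{equation}

\subsection{Two measurement maps for the forcing}

Let $c_J(\zeta)$ be the vector of real Fourier coefficients of $\zeta$ at the frequencies where $m_J\ne0$. This is the measurement map of \cite{DFW}. We also use
\[
 \mu_J(\zeta):=\big(K\Pi_J\zeta(y)\big)_{y\in\cY_J}.
\]
Both vectors have $\asymp2^{J(d+2)}$ entries. The second is a linear function of the first, and depends neither on $F$ nor on the law of $\eta$. Its entries are the hat coefficients of $\widehat z:=I_JK\Pi_J\zeta$. Since $z-\widehat z=(z-I_Jz)+I_JK(\zeta-\Pi_J\zeta)$, Lemma~\ref{lem:schauder} and \eqref{eq:interp} give
\begin{equation}\label{eq:zhat}
 \|z-\widehat z\|_\infty\lesssim2^{-J\alpha}Z.
\end{equation}

\begin{lemma}\label{lem:fft}
For $j\ge1$, each of the following linear maps is a network of size $O(j2^{j(d+2)})$ and depth $O(j)$:
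\begin{enumerate}
\item the map $c_j(\zeta)\mapsto\mu_j(\zeta)$;
\item the map $(g_Q)_{Q\in\cQ_j}\mapsto(Kg(y))_{y\in\cY_j}$, where $g=\sum_Qg_Q\one_Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
On a grid with $N$ points whose side lengths are powers of two, the fast Fourier transform \cite{CT} is a linear network of size $O(N\log N)$ and depth $O(\log N)$. If $\Pi_j\zeta=\sum b_{n,k}e^{i\omega_nt+ik\cdot x}$ with $\omega_n=2\pi n/T$, then
\[
 K\Pi_j\zeta=b_{0,0}\,t+\sum_{(n,k)\ne0}\frac{b_{n,k}}{i\omega_n+|k|^2}
 \big(e^{i\omega_nt}-e^{-|k|^2t}\big)e^{ik\cdot x}.
\]
After the frequencies are reduced modulo the grid lengths, the terms with $e^{i\omega_nt}$ require one space--time transform. For the terms with $e^{-|k|^2t}$, sum over $n$ once, and then use one spatial transform at each of the $4^j+1$ grid times. This proves (1). The map in (2) is a discrete convolution. It is cyclic in space and becomes cyclic in time after padding with zeros. Two transforms and a diagonal multiplication compute it.
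\end{proof}

\subsection{Simultaneous evaluation of a Lipschitz function}

In the next lemma, the number $n$ of evaluations and the table length $m$ enter only through their sum.

\begin{lemma}[Simultaneous evaluation]\label{lem:batch}
Let $B=\prod_{i=1}^D[-r_i,r_i]$, and let $\Psi:B\to\R$ be $L$-Lipschitz for $|\cdot|_\infty$. Let $\eps>0$ and $m=\prod_i(2+r_i/\eps)$. There is $\widetilde\Psi:\R^D\to\R$ with $\|\widetilde\Psi-\Psi\circ P_B\|_\infty\le L\eps$ such that, for every $n$, the map
\[
 (x^1,\dots,x^n)\longmapsto\big(\widetilde\Psi(x^1),\dots,\widetilde\Psi(x^n)\big)
\]
is a ReLU network of size at most $C_D(n+m)\log^2(n+m)$ and depth at most $C_D\log^2(n+m)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: a table in one variable.}
Given $\psi:\{0,\dots,m'-1\}\to\R$, put $A=\max\psi-\min\psi$ and
\[
 \psi^*(x):=\min_j\big(\psi(j)+A|x-j|\big),\qquad x\in\R.
\]
This is an $A$-Lipschitz extension of $\psi$. We compute $\psi^*(x_1),\dots,\psi^*(x_{n'})$ exactly.

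Form the list $x_1,\dots,x_{n'},0,\dots,m'-1$ and pad it with zeros to a length $N=2^r<2(n'+m')$. Batcher's network \cite{Bat} sorts it in $O(r^2)$ rounds. Each round applies comparators $(x,x')\mapsto(\min\{x,x'\},\max\{x,x'\})$ to fixed disjoint pairs of positions.

To each entry $e$ of the input list and of all subsequent lists, with value $x_e$, we attach a label $y_e$. The table entry $j$ of the input list starts with the label $\psi(j)$. Every other entry starts with $\psi(0)+A|x_e|$. To \emph{update $e$ from $e'$} means to replace $y_e$ by
\[
 \min\{y_e,\ y_{e'}+A|x_e-x_{e'}|\}.
\]
An update is a network of bounded size. It never increases a label, and it preserves the inequalities $y_e\ge\psi^*(x_e)$, which hold at the start. Perform these updates:
\begin{enumerate}
\item[(a)] Go through the rounds in order, and update both outputs of each comparator from both inputs.
\item[(b)] For $l=0,\dots,r-1$, update all entries of the sorted list in parallel from the entries $2^l$ places to their left and right, where these exist.
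\item[(c)] Go through the rounds in reverse order, and update both inputs of each comparator from both outputs.
\end{enumerate}
The schedule does not depend on the inputs. It defines a network of size $O(Nr^2)$ and depth $O(r^2)$.

Fix the inputs and two indices $i,j$. Each input of a comparator has the same value as one of its outputs. So the entries $j$ and $x_i$ are joined, by paths of constant value, to positions $\pi$ and $\pi'$ of the sorted list. After (a), the label at $\pi$ is at most $\psi(j)$. The binary expansion of $|\pi-\pi'|$ gives a monotone chain of updates in (b) from $\pi$ to $\pi'$. Since the list is sorted, the absolute increments along this chain add up to $|x_i-j|$. After (b), the label at $\pi'$ is therefore at most $\psi(j)+A|x_i-j|$. Step (c) passes this bound back to the input entry $x_i$. As $j$ was arbitrary, the final label of that entry equals $\psi^*(x_i)$.

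\medskip\noindent\textbf{Step 2: rounding.}
Let $\theta=1/(2D+1)$ and $r\ge1$. Starting from a real number $\xi$, for $l=r-1,\dots,0$ compute $\beta_l=P_{[0,1]}(1+(\xi-2^l)/\theta)$ and replace $\xi$ by $\xi-2^l\beta_l$. Suppose the input lies in $[0,2^r)$ and has fractional part at most $1-\theta$. By induction, at each stage either $\xi\ge2^l$ or $\xi\le2^l-\theta$, so the $\beta_l$ are the binary digits of the input. Thus $\sum_l2^l\beta_l$, a network of size $O(r)$, returns the integer part of every such input.

\medskip\noindent\textbf{Step 3: several variables.}
Let $M_i$ be the least power of two with $M_i\ge2+2r_i/\eps$. Then $m':=\prod_iM_i\le4^Dm$. The linear function $\iota(k)=k_1+M_1k_2+M_1M_2k_3+\cdots$ maps $\prod_i\{0,\dots,M_i-1\}$ bijectively onto $\{0,\dots,m'-1\}$. Define
\[
 \psi(\iota(k)):=\Psi\big(P_B(\eps k_1-r_1,\dots,\eps k_D-r_D)\big).
\]
For $x\in\R^D$, put $\xi_i=((P_Bx)_i+r_i)/\eps$. For $\nu=0,\dots,2D$, apply Step 2 to the numbers $\xi_i+\nu\theta\in[0,M_i)$, and call the resulting vector $k^\nu$. Let $\widetilde\Psi(x)$ be the median of the $2D+1$ numbers $\psi^*(\iota(k^\nu))$.

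For each $i$, the fractional part of $\xi_i+\nu\theta$ exceeds $1-\theta$ for at most one $\nu$. Hence, for at least $D+1$ values of $\nu$, the vector $k^\nu$ is an integer point of the table with $|k^\nu-\xi|_\infty\le1$. For these $\nu$ we have $|\psi^*(\iota(k^\nu))-\Psi(P_Bx)|\le L\eps$, and so the median obeys the same bound. The median is a maximum of minima, and hence a network whose size depends only on $D$. One application of Step 1 with $n'=(2D+1)n$ completes the proof.
\end{proof}

\section{Approximation results}\label{sec:approx}

The term $z$ in \eqref{eq:split} is handled by \eqref{eq:zhat}. We now treat $U$ and $w$.

\subsection{Linear approximation: the initial layer}

\begin{proposition}\label{prop:initial}
For each $n\ge1$ there is a branch--trunk network $\widehat U$, depending only on $2^{nd}$ point values of $u_0$, such that
\[
 \|U-\widehat U\|_\infty\lesssim2^{-n},\qquad u_0\in\cG_0.
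\]
Its size and number of trunk functions are $O(2^{nd})$, and its depth is $O(n)$. The trunk functions are hat functions, and $O(n)$ of them are nonzero at any given point.
\end{proposition}

\begin{proof}
Let $v$ be the periodic multilinear interpolant of $u_0$ with mesh $2\pi2^{-n}$, and put $V(t)=S(t)v$. Then $\operatorname{Lip}(v)\le\sqrt d\,L_0$ and $\|U-V\|_\infty\lesssim2^{-n}$.

\medskip\noindent\textbf{Step 1: graded grids.}
Set $\tau_i=T4^{i-n}$ for $0\le i\le n$, and
\[
 V_i(t):=V\big(P_{[\tau_i,\tau_{i+1}]}t\big)-V(\tau_{i+1})\quad(i<n),\qquad V_n(t):=V(T).
\]
The sum $\sum_iV_i(t)$ telescopes to $V(\max\{t,\tau_0\})$. By \eqref{eq:smoothing}, this differs from $V(t)$ by $O(2^{-n})$.

Let $\theta_i=2^{-\lceil3i/5\rceil}$. Interpolate $V_i$ by hat functions on the grid with time step $\theta_i\tau_i$ and space step $2\pi\theta_i2^{i-n}$. For $i<n$, the times $\tau_i$ and $\tau_{i+1}$ belong to this grid. So every $V_i$ is smooth on each cell of its grid. After a cell is rescaled to the unit cube, \eqref{eq:smoothing} bounds all second derivatives of $V_i$ by
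\[
 C\theta_i^2\sqrt{\tau_i}\lesssim2^{-i/5}2^{-n}.
\]
The interpolation error has the same bound. Only nodes with $t<4\tau_i$ can carry nonzero values, and we discard the others. The number of remaining nodes is at most
\begin{equation}\label{eq:nodes}
 C\theta_i^{-d-1}2^{(n-i)d}\lesssim2^{nd}2^{i(3-2d)/5}\le2^{nd}2^{-id/10},
\end{equation}
where we used $d\ge2$. It now suffices to compute each nodal value with error $O(2^{-i/5}2^{-n})$, since these errors are summable in $i$. Each nodal value involves at most two numbers $V(t,x)$ with $t\in[\tau_i,4\tau_i]$.

\medskip\noindent\textbf{Step 2: local moments.}
Consider the dyadic cubes $O\subset[0,2\pi]^d$ of side at least $2\pi2^{-n}$, with centers $x_O$, and the moments
\[
 \int_O(x'-x_O)^\nu v(x')\,dx',\qquad \nu\in\mathbb N_0^d,\quad|\nu|\le25.
\]
On a smallest cube, each moment is a linear combination of $2^d$ inputs. On a larger cube, it is a linear combination of the moments of the $2^d$ children. All moments are thus computed by a linear network of size $O(2^{nd})$ and depth $O(n)$.

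\medskip\noindent\textbf{Step 3: nodal values.}
Fix $x$ and $t\in[\tau_i,4\tau_i]$, and write
\[
 V(t,x)=v(x)+\int_{\R^d}G_t(x-x')\big(v(x')-v(x)\big)\,dx'.
\]
Let $\rho_i=2^{-\lceil i/20\rceil}$, and tile $\R^d$ periodically by the dyadic cubes of side $2\pi\rho_i2^{i-n}\asymp\rho_i\sqrt t$. Keep the cubes that meet the ball of radius $4(i+1)\sqrt t$ about $x$. There are $O((i+1)^d2^{id/20})$ of them, with total volume $O((i+1)^dt^{d/2})$. On each, replace $G_t(x-\cdot)$ by its Taylor polynomial of degree $25$ at the center. The pointwise error in the kernel is $O(t^{-d/2}\rho_i^{26})$.

Since $|v(x')-v(x)|\lesssim|x'-x|$, the truncation and the Taylor expansion together change $V(t,x)$ by at most
\[
 C\sqrt t\,\big(e^{-2(i+1)^2}+(i+1)^{d+1}2^{-13i/10}\big)\lesssim2^{-i/5}2^{-n}.
\]
The resulting expression is a linear combination of $O((i+1)^d2^{id/20})$ moments and inputs. By \eqref{eq:nodes}, all nodal values together require
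\[
 C2^{nd}\sum_{i\ge0}(i+1)^d2^{-id/20}\lesssim2^{nd}
\]
weights. The claims about the trunk functions follow from \eqref{eq:nodes} and the fact that there are $n+1$ grids.
\end{proof}

\subsection{Nonlinear approximation: cell averages}\label{sec:cell}

Since $\alpha<\bar\alpha$ and $s>(d+2)/2$, we can fix $\kappa=\kappa(d,\alpha)\in(0,1)$ with
\begin{equation}\label{eq:kappa}
 (1-\kappa)\bar\alpha\ge\alpha,\qquad s_0:=\frac{d+2}2+2d\kappa<s.
\end{equation}
Let $\eps\in(0,1)$ and $q\ge1$. Let $J$ be the least integer with $2^{-J\alpha}\le\eps$, and put $h=2^{-J}$ and $R=\eps^{-\kappa}$. We work on the cells of $\cQ_k$, write $H=2^{-k}$, and use $n$ sample points in each cell. Two choices will be used:
\begin{align*}
 \text{(A)}\quad&k=\lceil(1-\kappa)J\rceil,\qquad n=\big\lceil(4s+2q)(H/h)^{2\alpha}L_\eps\big\rceil;\\
 \text{(B)}\quad&k=J,\qquad n=1.
\end{align*}
In both cases $H^\alpha\le\eps^{1-\kappa}$ and $H^2\le H^{\bar\alpha}\le\eps$.

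For $Q\in\cQ_k$ and $b=(b_0,\dots,b_d)$, define
\[
 \ell_{Q,b}(t,x):=b_0+\sum_{i=1}^db_i\frac{(x-x_Q)_i}{2\pi H},\qquad
 \Phi(b):=\int_{[0,1]^d}F\Big(b_0+\sum_{i=1}^db_i\xi_i\Big)d\xi.
\]
Then $\langle F(\ell_{Q,b})\rangle_Q=\Phi(b)$ for every $Q$, and $\Phi$ is $(d+1)L_F$-Lipschitz for $|\cdot|_\infty$. For $f\in C(D_T)$, let $b_Q(f)$ have the entries
\[
 b_0=f(t_Q,x_Q),\qquad b_i=f(t_Q,x_Q+2\pi He_i)-b_0,
\]
and put $\ell_Qf=\ell_{Q,b_Q(f)}$. The linear operator $\ell_Q$ has norm at most $2d+1$ on $C(Q)$ and fixes affine functions of $x$. Hence
\begin{equation}\label{eq:lQ}
 \|f-\ell_Qf\|_{L^\infty(Q)}\lesssim E_Q(f).
\end{equation}

By Lemma~\ref{lem:local} and $\|u\|_\infty\lesssim Z$, there is $C_1$ such that, whenever $Z\le R$, we have $|u|,|\ell_Qu|\le C_1R$ on $Q$ and
\[
 b_Q(u)\in B:=[-C_1R,C_1R]\times[-C_1RH^{\alpha/2},C_1RH^{\alpha/2}]^d.
\]
For this box, the number $m$ in Lemma~\ref{lem:batch} satisfies
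\begin{equation}\label{eq:table}
 m\lesssim\eps^{-1-\kappa}\big(\eps^{-1/2-3\kappa/2}\big)^d\le\eps^{-s_0}.
\end{equation}

Let $F_R=F\circ P_{[-C_1R,C_1R]}$ and $\Phi_R=\Phi\circ P_B$. Given points $\mathbf y=(y_{Q,i})$ with $y_{Q,1},\dots,y_{Q,n}\in Q$, we approximate $\langle F(f)\rangle_Q$ by
\begin{equation}\label{eq:N}
 \cN_Q(f):=\Phi_R(b_Q(f))+\frac1n\sum_{i=1}^n
 \Big[F_R\big(f(y_{Q,i})\big)-F_R\big(\ell_Qf(y_{Q,i})\big)\Big].
\end{equation}
Put $\cN(f)=\sum_Q\cN_Q(f)\one_Q$, ignoring the cell boundaries. For every choice of points,
\begin{equation}\label{eq:Nlip}
 \cN_Q(0)=F(0),\qquad|\cN_Q(f)-\cN_Q(f')|\lesssim\|f-f'\|_{L^\infty(Q)}.
\end{equation}

The points must work for all $u_0\in\cG_0$ at once. It will suffice to test them on the functions
\[
 g_{Q,b}:=F(\ell_{Q,b}+z-\ell_Qz)-F(\ell_{Q,b}),\qquad Q\in\cQ_k,\ b\in B,
\]
which do not involve $u_0$. By \eqref{eq:lQ} and Lemma~\ref{lem:local}, there is $C_2>0$ such that on $Q$
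\begin{equation}\label{eq:g}
 |g_{Q,b}|\le C_2H^\alpha Z,\qquad|g_{Q,b}-g_{Q,b'}|\le C_2|b-b'|_\infty.
\end{equation}
We call $\mathbf y$ \emph{good for $\zeta$} if $Z\le R$ and
\begin{equation}\label{eq:good}
 \Big|\frac1n\sum_{i=1}^ng_{Q,b}(y_{Q,i})-\langle g_{Q,b}\rangle_Q\Big|\le3C_2\eps Z
 \qquad\text{for all }Q\in\cQ_k,\ b\in B.
\end{equation}

\begin{lemma}[Sampling]\label{lem:sampling}
Fix $\zeta\in X_0$ with $Z\le R$. In case \textup{(A)}, independent uniform points $y_{Q,i}\in Q$ are good for $\zeta$ with probability at least $1-C\eps^q$. In case \textup{(B)}, every choice of points is good for $\zeta$.
\end{lemma}

\begin{proof}
Case (B) follows from \eqref{eq:g}, because then $H^\alpha\le\eps$. In case (A), fix $Q$ and $b$. By \eqref{eq:g} and Hoeffding's inequality, the left side of \eqref{eq:good} exceeds $C_2h^\alpha Z$ with probability at most
\[
 2\exp\big(-\tfrac n2(h/H)^{2\alpha}\big)\le2\eps^{2s+q}.
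\]
There are $O(\eps^{-s})$ cells, and by \eqref{eq:table} the box $B$ has an $\eps$-net with $O(\eps^{-s})$ points. Take a union bound over cells and net points. Passing from a net point to an arbitrary $b$ changes the left side of \eqref{eq:good} by at most $2C_2\eps$. Since $h^\alpha\le\eps$ and $Z\ge1$, the lemma follows.
\end{proof}

\begin{lemma}[Consistency]\label{lem:consistency}
For all $u_0\in\cG_0$, $\zeta\in X_0$ and $\mathbf y$, we have $\|w-I_kK\cN(u)\|_\infty\lesssim Z$. If $\mathbf y$ is good for $\zeta$, then
\[
 \|w-I_kK\cN(u)\|_\infty\lesssim\eps Z.
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:Nlip} and $\|u\|_\infty\lesssim Z$. Suppose that $\mathbf y$ is good. Then $b=b_Q(u)\in B$, and the projections in $\cN_Q(u)$ have no effect. On $Q$,
\[
 u-(\ell_{Q,b}+z-\ell_Qz)=(U+w)-\ell_Q(U+w).
\]
By \eqref{eq:lQ}, $F(u)-F(\ell_Qu)$ therefore differs from $g_{Q,b}$ by at most $C(E_Q(U)+E_Q(w))$ on $Q$. We use this both at the sample points and in the identity
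\[
 \langle F(u)\rangle_Q=\Phi(b)+\langle F(u)-F(\ell_Qu)\rangle_Q.
\]
With \eqref{eq:good} and Lemma~\ref{lem:local}, we obtain for $(t,x)\in Q$, $t>0$,
\[
 |\cN_Q(u)-\langle F(u)\rangle_Q|\lesssim\eps Z+H^{\bar\alpha}Z+H^2t^{-1/2}
 \lesssim\eps\big(Z+t^{-1/2}\big).
\]
Let $\bar F=\sum_Q\langle F(u)\rangle_Q\one_Q$. Since $t^{-1/2}$ is integrable, $\|K(\cN(u)-\bar F)\|_\infty\lesssim\eps Z$. Lemmas~\ref{lem:cancel} and~\ref{lem:local} give
\[
 \|K(\bar F-F(u))\|_\infty\lesssim H\max_Q\osc_Qu\lesssim H^{\bar\alpha}Z\le\eps Z.
\]
Thus $\|K\cN(u)-w\|_\infty\lesssim\eps Z$. Finally, $I_k$ has norm one, and $\|w-I_kw\|_\infty\lesssim H^{\bar\alpha}Z\le\eps Z$ by \eqref{eq:interp} and Lemma~\ref{lem:local}.
\end{proof}

\subsection{Operator approximation}

\begin{theorem}\label{thm:main}
Let $d\ge2$, let $F$ be globally Lipschitz, and let Assumption~\ref{ass:noise} hold. For every $q\in[1,\infty)$ and $\eps\in(0,1)$, there are $J$ and a branch--trunk network $\Gamma$ with forcing measurements $\mu_J$ such that
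\begin{equation}\label{eq:main}
 \Big(\E\sup_{u_0\in\cG_0}\|\cS(u_0,\eta)-\Gamma(u_0,\eta)\|_\infty^q\Big)^{1/q}\le\eps
\end{equation}
and, with $s,p$ as in \eqref{eq:exponents},
\begin{equation}\label{eq:counts}
 N_0\le C\eps^{-d},\qquad N_\eta\le C\eps^{-s},\qquad N_1\le C\eps^{-p},\qquad W\le C\eps^{-p}.
\end{equation}
The branch network has depth at most $CL_\eps^3$, and each trunk network has bounded size.

The same operator can be realized from the Fourier measurements $c_J$ with
\[
 W\le C\big(\eps^{-d}+\eps^{-s}L_\eps\big),
\]
and from $c_J$ by strictly layered networks with $W\le C\eps^{-p}L_\eps^4$. The other bounds are unchanged. The constant $C$ may depend on $q$, and depends on the law of $\eta$ only through an upper bound for $\E\|\eta\|_{X_0}^{q(1+1/\kappa)}$, with $\kappa$ from \eqref{eq:kappa}.
\end{theorem}

\begin{proof}
It suffices to obtain the error $C\eps$ for all small $\eps$, and then to replace $\eps$ by a small constant multiple of itself.

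\medskip\noindent\textbf{Construction.}
Use choice (A) of Section~\ref{sec:cell}, for now with arbitrary points $\mathbf y$. Let $l_*=\lceil\log_2(1/\eps)\rceil$. Take $\widehat U$ from Proposition~\ref{prop:initial} at level $l_*$, and let $\widehat z=I_JK\Pi_J\zeta$. By that proposition and \eqref{eq:zhat},
\begin{equation}\label{eq:linear}
 \|U+z-\widehat U-\widehat z\|_\infty\lesssim\eps Z.
\end{equation}
Apply Lemma~\ref{lem:batch} to $F$ on $[-C_1R,C_1R]$ and to $\Phi$ on $B$. Define $\widetilde\cN$ by \eqref{eq:N} with the resulting functions in place of $F_R$ and $\Phi_R$. Then $\|\widetilde\cN(f)-\cN(f)\|_\infty\lesssim\eps$ for every $f\in C(D_T)$. Set
\[
 w_0:=0,\qquad w_{l+1}:=I_kK\widetilde\cN\big(\widehat U+\widehat z+w_l\big),\qquad
 \Gamma(u_0,\zeta):=\widehat U+\widehat z+w_{l_*}.
\]

\medskip\noindent\textbf{Network size.}
The function $\Gamma(u_0,\zeta)$ is a linear combination of the hat functions of $\widehat U$ and those of $\cY_J$ and $\cY_k$. These $O(\eps^{-d}+\eps^{-s})$ functions form the trunk. The branch network has $O(\eps^{-d})$ point values and $O(\eps^{-s})$ forcing measurements as inputs. It computes the coefficients of $\widehat U$ with $O(\eps^{-d})$ weights, and it copies those of $\widehat z$ from $\mu_J(\zeta)$.

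Consider one step $w_l\mapsto w_{l+1}$. It requires the values of $\widehat U+\widehat z+w_l$ at $(n+d+1)|\cQ_k|$ fixed points. Each value is a linear combination of $O(L_\eps)$ coefficients that are already available. Two networks from Lemma~\ref{lem:batch}, one for $F$ and one for $\Phi$, then produce all the numbers $\widetilde\cN_Q$. Lemma~\ref{lem:fft}(2) turns these into the coefficients of $w_{l+1}$. By \eqref{eq:table}, the $l_*$ steps together have depth $O(L_\eps^3)$ and size
\begin{equation}\label{eq:cost}
 O\big((n|\cQ_k|+\eps^{-s_0})L_\eps^3\big).
\end{equation}
Now $h/H\le2h^\kappa$ and $d+2-2\alpha>0$, so
\[
 n|\cQ_k|\le C_qL_\eps\,h^{-(d+2)}(h/H)^{d+2-2\alpha}
 \le C_qL_\eps\,\eps^{-s}\eps^{\kappa(d+2-2\alpha)/\alpha}.
\]
Since also $s_0<s$, the quantity \eqref{eq:cost} is $O(\eps^{-s})$. This proves \eqref{eq:counts}. Placing the network of Lemma~\ref{lem:fft}(1) in front gives the bound for $c_J$. Multiplying that bound by the depth gives the layered bound.

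\medskip\noindent\textbf{Pathwise error.}
Let $\|f\|_{(\lambda)}=\sup_{(t,x)}e^{-\lambda t}|f(t,x)|$. A cell of $\cQ_k$ has duration $TH^2$, so \eqref{eq:Nlip} gives
\[
 |\cN(f)-\cN(f')|(t,x)\le C_3e^{\lambda(t+TH^2)}\|f-f'\|_{(\lambda)},
\]
with $C_3>0$ independent of $\lambda$. Applying $K$ and then \eqref{eq:interp}, we find
\[
 \|I_kK\cN(f)-I_kK\cN(f')\|_{(\lambda)}\le C_3\lambda^{-1}e^{2\lambda TH^2}\|f-f'\|_{(\lambda)}.
\]
Fix $\lambda=4C_3$. For small $\eps$ the factor on the right is at most $1/2$. Take $f=\widehat U+\widehat z+w_l$ and $f'=u$. With \eqref{eq:linear} and the bound on $\widetilde\cN-\cN$, this gives
\[
 \|w_{l+1}-w\|_{(\lambda)}\le\tfrac12\|w_l-w\|_{(\lambda)}+C\eps Z+\|I_kK\cN(u)-w\|_\infty.
\]
We iterate, using $\|w\|_\infty\lesssim Z$ and $2^{-l_*}\le\eps$. Lemma~\ref{lem:consistency} and \eqref{eq:linear} yield
\begin{equation}\label{eq:pathwise}
 \cE(\zeta,\mathbf y):=\sup_{u_0\in\cG_0}\|\cS(u_0,\zeta)-\Gamma(u_0,\zeta)\|_\infty
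 \le\begin{cases}C\eps Z&\text{if $\mathbf y$ is good for $\zeta$},\\ CZ&\text{always}.\end{cases}
\end{equation}

\medskip\noindent\textbf{Choice of the sample points.}
The function $\cE$ is a supremum of continuous functions of $(\zeta,\mathbf y)$, so it is Borel. Let $\mathbf y$ be random as in Lemma~\ref{lem:sampling} and independent of $\eta$. Note that $\one_{\{Z>R\}}\le\eps^qZ^{q/\kappa}$. For each $\zeta$, that lemma and \eqref{eq:pathwise} give
\[
 \E_{\mathbf y}\,\cE(\zeta,\mathbf y)^q\le C_qZ^q\big(\eps^q+\one_{\{Z>R\}}\big)
 \le C_q\eps^qZ^{q(1+1/\kappa)}.
\]
By Tonelli's theorem, some deterministic $\mathbf y$ satisfies
\[
 \E\,\cE(\eta,\mathbf y)^q\le C_q\eps^q\,\E(1+\|\eta\|_{X_0})^{q(1+1/\kappa)}.
\]
The network built with these points proves \eqref{eq:main}.
\end{proof}

At the cost of logarithms, one network serves all forcings.

\begin{corollary}\label{cor:pathwise}
For every $\eps\in(0,1)$ there is a branch--trunk network with Fourier measurements such that
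\[
 \sup_{u_0\in\cG_0}\|\cS(u_0,\zeta)-\Gamma(u_0,\zeta)\|_\infty\le\eps\,(1+\|\zeta\|_{X_0})^{1+1/\kappa}
 \qquad\text{for all }\zeta\in X_0.
\]
It has $N_0\lesssim\eps^{-d}$, $N_\eta\lesssim\eps^{-s}$, $N_1\lesssim\eps^{-p}$ and $W\lesssim\eps^{-d}+\eps^{-s}L_\eps^3$.
\end{corollary}

\begin{proof}
Repeat the construction with choice (B). Then \eqref{eq:cost} is $O(\eps^{-s}L_\eps^3)$. By Lemma~\ref{lem:sampling} and \eqref{eq:pathwise}, the error is at most $CZ(\eps+\one_{\{Z>R\}})\lesssim\eps Z^{1+1/\kappa}$. Rescale $\eps$.
\end{proof}

\section{Optimality for Gaussian forcing}\label{sec:opt}

Let $\mathfrak G$ be the class of centered Gaussian random variables in $X_0$ with $\E\|\eta\|_{X_0}\le1$. We use three classical results.
\begin{enumerate}
\item[(G1)] For $r<\infty$ and $\eta\in\mathfrak G$, we have $\E\|\eta\|_{X_0}^r\le C_r$ \cite[Corollary~3.2]{LT}.
\item[(G2)] Sudakov's inequality \cite[Theorem~3.18]{LT}: if $(\xi_i)_{i\le N}$ is a centered Gaussian vector with $\|\xi_i-\xi_l\|_{L^2}\ge\rho$ for $i\ne l$, then $\E\max_i\xi_i\ge c\rho\sqrt{\log N}$.
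\item[(G3)] The theorem of Kashin, Garnaev and Gluskin \cite{Kas,GG}: for $1\le m\le n$ there is a subspace $V\subset\R^n$ with $\dim V\le m$ such that $\dist(x,V)\le C\sqrt{\log(en/m)/m}\,|x|_2$ for all $x\in\R^n$.
\end{enumerate}
In (G3) and below, $\dist$ refers to the supremum norm.

\subsection{Lower bounds}

Every input on which a network depends carries a nonzero weight. A lower bound for the number of measurements actually used is therefore also a lower bound for $W$.

\begin{proposition}[Initial data]\label{prop:lower0}
For any $\eta$ and all small $\eps$, a branch--trunk network satisfying \eqref{eq:criterion} has $\min\{N_0,N_1,W\}\ge c\eps^{-d}$.
\end{proposition}

\begin{proof}
Put $c_0=\min\{M,L_0\}$, and let $\nu$ be the largest integer with $c_0/\nu>\eps$. Let $x_1,\dots,x_{\nu^d}$ be the grid of mesh $2\pi/\nu$. For $|v|_\infty\le1$, the function
\[
 u_v(x):=c_0\sum_iv_i\,\sigma\big(\nu^{-1}-d_{\T^d}(x,x_i)\big)
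\]
belongs to $\cG_0$, because the summands have disjoint supports. Moreover, $\cS(u_v,\eta)(0,x_i)=c_0v_i/\nu$.

If fewer than $\nu^d$ point values are used, some $u_v$ with $|v|_\infty=1$ vanishes at all these points. Then $\Gamma(u_v,\eta)=\Gamma(-u_v,\eta)$. One of the two expected errors is thus at least $c_0/\nu>\eps$, a contradiction.

If $N_1<\nu^d$, choose $\xi$ with $|\xi|_1=1$ and $\sum_i\xi_iq_\ell(0,x_i)=0$ for all $\ell$. For $v_i=\operatorname{sign}\xi_i$ we get $\sum_i\xi_i(\cS-\Gamma)(u_v,\eta)(0,x_i)=c_0/\nu>\eps$, again a contradiction.
\end{proof}

\begin{proposition}[Forcing]\label{prop:lower1}
Let $\lambda_j\in[0,1]$ tend to zero. There is $\eta\in\mathfrak G$ such that, for every branch--trunk network satisfying \eqref{eq:criterion} and every $j\ge3$,
\begin{align}
 \min\{N_\eta,W\}\le\tfrac142^{j(d+2)}&\quad\Longrightarrow\quad\eps\ge c\lambda_j2^{-j\alpha},\label{eq:lowN}\\
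 N_1\le\tfrac142^{j(d+2)}&\quad\Longrightarrow\quad\eps\ge c\lambda_jj^{-1/2}2^{-j\alpha}-C2^{-j\bar\alpha}.\label{eq:lowT}
\end{align}
The constants do not depend on the sequence $(\lambda_j)$.
\end{proposition}

\begin{proof}
\textbf{Step 1: the forcing.}
Fix $\psi\in C_c^\infty((0,1)^{1+d})$ equal to one at the center of the cube, and let $\psi_Q$ be its rescaling to the cell $Q$. With independent standard normal variables $g_Q$, put
\[
 v_j:=\sum_{Q\in\cQ_j}g_Q\psi_Q,\qquad
 \gamma_j:=c_1\lambda_jj^{-1/2}2^{-j\alpha},\qquad
 \eta:=\sum_{j\ge1}\gamma_j(\partial_t-\Delta)v_j.
\]
The variable $\Xi=\sup_jj^{-1/2}\max_{Q\in\cQ_j}|g_Q|$ is integrable, since $\PP(\Xi>r)\le2\sum_j2^{j(d+2)}e^{-jr^2/2}$. Bernstein's inequality for $i\le j$, and direct differentiation for $i>j$, give
\[
 \|\LP_i(\partial_t-\Delta)v_j\|_\infty\lesssim4^{\min\{i,j\}}j^{1/2}\,\Xi.
\]
Consequently,
\[
 2^{i\beta_0}\gamma_j\|\LP_i(\partial_t-\Delta)v_j\|_\infty
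 \lesssim c_1\lambda_j2^{-|i-j|\min\{\alpha,2-\alpha\}}\,\Xi.
\]
Any finite sum of terms with $j\ge j_0$ therefore has norm at most $Cc_1\Xi\sup_{j\ge j_0}\lambda_j$. The series converges in $X_0$ almost surely, and $\eta\in\mathfrak G$ for a small constant $c_1>0$. Since $v_j(0)=0$, we have $K\eta=\sum_j\gamma_jv_j$.

Now fix $j\ge3$, and put $n=2^{j(d+2)}$ and $g=(g_Q)_{Q\in\cQ_j}\in\R^n$. Write $\eta=\eta^\circ+Ag$, where $Ag=\gamma_j(\partial_t-\Delta)v_j$ and $\eta^\circ$ is independent of $g$. We take $u_0=0$.

\medskip\noindent\textbf{Step 2: measurements.}
Suppose that at most $n/4$ forcing measurements are used. Let $P$ be the orthogonal projection onto the space of $x\in\R^n$ for which they all vanish at $Ax$. Its rank is at least $n/2$. The forcing $\eta'=\eta^\circ+A(g-2Pg)$ has the same law as $\eta$, and $\Gamma(0,\eta')=\Gamma(0,\eta)$. Hence $\E\|\cS(0,\eta)-\cS(0,\eta')\|_\infty\le2\eps$. By \eqref{eq:split},
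\[
 \|K(\eta-\eta')\|_\infty\le(1+TL_F)\|\cS(0,\eta)-\cS(0,\eta')\|_\infty.
\]
At the cell centers, $K(\eta-\eta')$ takes the values $2\gamma_jPg$. Thus $\gamma_j\E|Pg|_\infty\lesssim\eps$.

Since $\sum_i|Pe_i|_2^2\ge n/2$ and $|Pe_i|_2\le1$, at least $n/3$ indices have $|Pe_i|_2\ge1/2$. For such an $i$, the inequality $|Pe_i-Pe_l|_2<1/4$ implies $P_{il}=\langle Pe_i,Pe_l\rangle\ge1/8$. As $\sum_lP_{il}^2\le1$, this happens for at most $64$ indices $l$. A greedy selection gives at least $n/192\ge2^j$ vectors $Pe_i$ at mutual distances at least $1/4$. By (G2), $\E|Pg|_\infty\ge c\sqrt j$. This proves \eqref{eq:lowN}.

\medskip\noindent\textbf{Step 3: trunk functions.}
Suppose that $N_1\le n/4$. Let $V$ be spanned by the trunk functions and the range of $I_{j-1}$. Then $\dim V\le n/4+n/8$. Since $K\eta=u-w$, Lemma~\ref{lem:local} and \eqref{eq:interp} give
\[
 \E\dist(K\eta,V)\le\eps+C2^{-j\bar\alpha}.
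\]
Restrict all functions to the $n$ cell centers, and let $P'$ be the orthogonal projection onto the complement of the restriction of $V$. Its rank is at least $n/2$. The restriction of $K\eta$ is $\gamma_jg+g^\circ$, where $g^\circ$ is centered and independent of $g$. By Jensen's inequality,
\[
 \E\dist(K\eta,V)\ge n^{-1/2}\E|P'(\gamma_jg+g^\circ)|_2\ge n^{-1/2}\gamma_j\E|P'g|_2\ge c\gamma_j.
\]
This proves \eqref{eq:lowT}.
\end{proof}

\subsection{A smaller trunk for Gaussian forcing}

We next show that the factor $j^{-1/2}$ in \eqref{eq:lowT} cannot be removed.

\begin{lemma}\label{lem:width}
Let $\xi$ be a centered Gaussian vector in $\R^n$ with $\E|\xi|_\infty\le1$, and let $2\le m\le n$. There is a subspace $V$ with $\dim V\le2m$ and
\[
 \E\dist(\xi,V)\le C\sqrt{\log(en/m)/\log m}.
\]
\end{lemma}

\begin{proof}
By (G2), the set $\{\xi_i\}\subset L^2$ contains a $\rho$-net with at most $m$ elements, where $\rho=C/\sqrt{\log m}$. Replace each $\xi_i$ by a nearest element of this net. The resulting vector $\xi'$ lies in a fixed subspace of dimension at most $m$. The coordinates of $\xi-\xi'$ are centered Gaussian with variance at most $\rho^2$.

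Let $b=\sqrt{2\log(en/m)}$. Write $\xi-\xi'=\xi''+\xi'''$, where $\xi''$ is the projection of $\xi-\xi'$ onto $[-b\rho,b\rho]^n$. For a standard normal $g$,
\[
 \E(|g|-b)_+^2\le\int_0^\infty4re^{-(b+r)^2/2}\,dr\le4e^{-b^2/2}.
\]
Hence $\E|\xi'''|_2^2\le4m\rho^2$. By (G3), $\xi'''$ has expected distance at most $Cb\rho$ from a fixed subspace of dimension at most $m$. Since $|\xi''|_\infty\le b\rho$, the sum of the two subspaces has the required property.
\end{proof}

\begin{proposition}\label{prop:trunk}
For every $\eta\in\mathfrak G$ and all small $\eps$, some branch--trunk network satisfies \eqref{eq:criterion} with $N_1\lesssim\eps^{-d}+(\eps\sqrt{L_\eps})^{-s}$.
\end{proposition}

\begin{proof}
Again it suffices to obtain the error $C\eps$. Let $j_0$ be the least positive integer with $j_0^{-1/2}2^{-j_0\alpha}\le\eps$. Then $2^{j_0(d+2)}\asymp(\eps\sqrt{L_\eps})^{-s}$.

Let $I_j'$ be multilinear interpolation on $\cY_j$. These operators satisfy \eqref{eq:interp} and have nested ranges. For $z=K\eta$ we thus have
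\[
 z=I'_{j_0}z+\sum_{j=j_0+1}^{2j_0}I'_j(z-I'_{j-1}z)+(z-I'_{2j_0}z).
\]
By Lemma~\ref{lem:local}, the values of $z-I'_{j-1}z$ on $\cY_j$ form a centered Gaussian vector whose expected supremum norm is $O(2^{-j\alpha})$. Apply Lemma~\ref{lem:width} to it with $m_j=2^{j_0(d+2)-(j-j_0)}$. Here $\log m_j\ge cj_0$ and $\log(e|\cY_j|/m_j)\lesssim j-j_0$. Interpolate the resulting subspaces and add the range of $I'_{j_0}$. This gives $V\subset C(D_T)$ with $\dim V\lesssim2^{j_0(d+2)}$ and
\[
 \E\dist(z,V)\lesssim\sum_{j>j_0}2^{-j\alpha}\sqrt{\frac{j-j_0}{j_0}}+2^{-2j_0\alpha}\lesssim\eps.
\]

Take the network $\widehat U+\widehat z+w_{l_*}$ from the proof of Theorem~\ref{thm:main}, with $q=1$. Its error is $O(\eps)$, uniformly over $\mathfrak G$ by (G1). The terms $\widehat U$ and $w_{l_*}$ use $O(\eps^{-d}+\eps^{-(1-\kappa)s})$ trunk functions. It remains to replace $\widehat z$, which is a linear function of $\mu_J(\eta)$ and satisfies $\E\dist(\widehat z,V)\lesssim\eps$.

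Let $(\phi_i)$ be a basis of $V$. In a fixed dense sequence in $V$, select the first element whose distance from $\widehat z$ is less than $\dist(\widehat z,V)+\eps$. Its coordinates $b_i$ are Borel functions of $\mu_J(\eta)$. They are integrable, because the selected element has norm at most $2\|\widehat z\|_\infty+\eps$.

ReLU networks are dense in $L^1$ of the law of $\mu_J(\eta)$. Indeed, compactly supported continuous functions are dense there, and they are uniform limits of finite sums of hat functions. Approximate the $b_i$ in $L^1$ by networks $\widetilde b_i$, and then approximate the $\phi_i$ uniformly by the networks $I_l\phi_i$ with $l$ large. This yields
\[
 \E\Big\|\widehat z-\sum_i\widetilde b_i(\mu_J(\eta))\,I_l\phi_i\Big\|_\infty\lesssim\eps
\]
with $\dim V$ trunk functions.
\end{proof}

\subsection{The complexity theorem}

For $\eta\in\mathfrak G$, consider the least size of a branch--trunk network satisfying \eqref{eq:criterion}. The measurements, depth and weights are unrestricted and may depend on the law of $\eta$. Let $W^*(\eps)$ be the supremum of this least size over $\eta\in\mathfrak G$. Define $N_0^*(\eps)$, $N_\eta^*(\eps)$ and $N_1^*(\eps)$ in the same way.

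\begin{theorem}[Exact orders]\label{thm:optimal}
Let $d\ge2$, $\beta_0\in(-2,0)$ and $s=(d+2)/(\beta_0+2)$, and let $F$ be globally Lipschitz. As $\eps\to0$,
\begin{gather*}
 W^*(\eps)\asymp\eps^{-\max\{d,s\}},\qquad N_0^*(\eps)\asymp\eps^{-d},\qquad N_\eta^*(\eps)\asymp\eps^{-s},\\
 N_1^*(\eps)\asymp\eps^{-d}+\big(\eps\sqrt{\log(1/\eps)}\big)^{-s}.
\end{gather*}
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:trunk} and from Theorem~\ref{thm:main} with $q=1$, whose constants are uniform over $\mathfrak G$ by (G1). Proposition~\ref{prop:lower0} gives the lower bounds of order $\eps^{-d}$.

For the other lower bounds, apply Proposition~\ref{prop:lower1} with $\lambda_j=1$ for a single $j$ and all other terms zero. If $j$ is the largest integer with $c2^{-j\alpha}>\eps$, then \eqref{eq:lowN} forces
\[
 \min\{N_\eta,W\}>\tfrac142^{j(d+2)}\asymp\eps^{-s}.
\]
Next let $j$ be the largest integer with $\frac c2j^{-1/2}2^{-j\alpha}>\eps$. Since $\bar\alpha>\alpha$, the conclusion of \eqref{eq:lowT} fails for small $\eps$. Hence $N_1>\frac142^{j(d+2)}\asymp(\eps\sqrt{L_\eps})^{-s}$.
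\end{proof}

\begin{remark}
The extremal law in this proof depends on $\eps$, but a fixed law comes close. Take $\lambda_j=1/\log(e+j)$ in Proposition~\ref{prop:lower1}. This gives one Gaussian forcing for which, for all small $\eps$, every network satisfying \eqref{eq:criterion} has
\[
 W\ge c\Big(\eps^{-d}+\big(\eps\log\log(1/\eps)\big)^{-s}\Big).
\]
So the exponent $p$ in Theorem~\ref{thm:main} cannot be lowered, even if the constant may depend arbitrarily on the law.
\end{remark}

\end{document}
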